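# Likelihood inference for continuous DPPs without Fredholm determinants, via a sharp Poincaré inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a continuous determinantal point process (DPP) contains a Fredholm determinant. Fanuel and Bardenet replace it by a determinant over random auxiliary points, whose number has to tend to infinity. We show that no limit is needed. If the auxiliary points are Poisson and are merged with the observed pattern, the sampled objective becomes an exact conditional likelihood. Our main statistical result is that this likelihood keeps a universal fraction of the information. When the auxiliary intensity is $r$ times that of the DPP, the fraction is at least $r(r+4)/(r^2+5r+8)$, whatever the kernel, the dimension, the number of points and the strength of the repulsion. This holds for Fisher information and for Hellinger separation, and it is sharp to first order both as $r\to0$ and as $r\to\infty$. Nonparametric risk bounds follow at any fixed auxiliary intensity. The key tool is of independent interest: every Hermitian DPP satisfies the Poincaré inequality of the Poisson process with the same intensity, up to the optimal factor $2$.

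## 1 Introduction

Determinantal point processes go back to Macchi [1975], and are now standard models of repulsion in spatial statistics [Lavancier et al., 2015] and machine learning [Kulesza and Taskar, 2012]. On a finite ground set, their likelihood is a ratio of two matrix determinants. On a continuous domain, the denominator is a Fredholm determinant, which is rarely available in closed form.

Fanuel and Bardenet [2021] made nonparametric likelihood inference finite-dimensional by replacing this denominator with a determinant over $n$ random points. They bound the resulting loss of log-likelihood by a term of order $n^{-1/2}$. With $s$ observed patterns, an accuracy of $1/s$ is thus certified only for $n$ of order $s^2$. They also remark that a continuous DPP should behave like a finite one once the random points are dense enough. This raises a basic question: how large must a finite DPP be in order to carry the statistical information of a continuous one?

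In this paper, we prove that a constant multiple of the size of the pattern is always enough. Our first contribution is an inequality for a DPP $\mathcal C$ with Hermitian correlation kernel $\mathsf k$ and an arbitrary functional $F$:

$$
\operatorname{Var}F(\mathcal C)\le 2\,\mathbb E\int\big(F(\mathcal C+y)-F(\mathcal C)\big)^2\,\mathsf k(y,y)\,\mathrm d\mu(y).
$$

The constant is optimal, and projection kernels are allowed. From a refined form of this inequality, we obtain a nearly sharp bound on what the superposition of a DPP and a Poisson process reveals about the DPP. Whatever it does not reveal is retained by the conditional likelihood, which is that of a finite DPP. For a constant intensity, one auxiliary point per expected data point retains at least 35% of the Fisher information, and ten retain at least 88%. Finally, we give a risk bound for the corresponding kernel estimator, and a tuning procedure with guarantees. Neither procedure evaluates a Fredholm determinant.

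Section 2 recalls DPPs and related work. Section 3 presents the conditional likelihood and the two main inequalities, and Section 4 deals with computation. The statistical consequences are in Section 5, and sharpness is examined in Section 6. Proofs are collected in the Supplementary Material.

### 1.1 Notation and background

**Sets.** Let $\mathcal X$ be a compact metric space with a Borel probability measure $\mu$. We assume that $\mu$ has no atoms, except in Theorems 2 and 3, which also cover finite ground sets. A configuration $\mathcal C$ is a finite counting measure, identified with a set when it has no repeated points. We write $|\mathcal C|$ for its size, $\mathcal C+\mathcal I$ for a superposition, and

$$
D_yF(\mathcal C)=F(\mathcal C+y)-F(\mathcal C)
$$

for the effect on a real functional $F$ of adding a point at $y$. Densities of point processes are taken with respect to $\Lambda=\sum_{j\ge0}\mu^{\otimes j}/j!$.

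**Operators and matrices.** For a kernel $\mathsf a$, let $\mathsf a[\mathcal C]=[\mathsf a(x,y)]_{x,y\in\mathcal C}$, with $\det\mathsf a[\emptyset]=1$. Let $\mathcal H$ be a real RKHS on $\mathcal X$ with a continuous kernel and feature map $\phi$, and put $\kappa=\sup_x\|\phi(x)\|$. The positive semi-definite trace-class operators on $\mathcal H$ form the cone $\mathcal S_+(\mathcal H)$. For $A$ in this cone, $\mathsf a_A(x,y)=\langle\phi(x),A\phi(y)\rangle$.

**Distances.** For laws $P,Q$ with affinity $\alpha=\int\sqrt{\mathrm dP\,\mathrm dQ}$, the squared Hellinger distance is $h^2=1-\alpha$. We also use $\bar h^2=1-\alpha^2$, which satisfies $h^2\le\bar h^2\le2h^2$.

## 2 Determinantal point processes and inference

**DPPs and L-ensembles.** Let $\mathsf K$ be a self-adjoint trace-class operator on $L^2(\mu)$ with $0\preceq\mathsf K\preceq\mathbb I$. Its kernel $\mathsf k$ may be complex. The associated DPP $\mathcal C$ has correlation functions $\det[\mathsf k(x_i,x_j)]$. Equivalently [Soshnikov, 2000], for disjoint Borel sets $\mathcal D_i$,

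$$
\mathbb E\prod_i z_i^{\mathcal C(\mathcal D_i)}=\det\Big(\mathbb I+\sum_i(z_i-1)1_{\mathcal D_i}\mathsf K\Big).\tag{1}
$$

Its intensity measure is $M(\mathcal D)=\operatorname{Tr}(1_{\mathcal D}\mathsf K)=\int_{\mathcal D}\mathsf k(y,y)\,\mathrm d\mu(y)$.

A *likelihood kernel* is a continuous positive semi-definite kernel $\mathsf a$. If $\mathsf A$ is its integral operator, the L-ensemble $P_{\mathsf a}$ is the DPP with $\mathsf K=\mathsf A(\mathbb I+\mathsf A)^{-1}$. Its density is $\det\mathsf a[\mathcal C]/\det(\mathbb I+\mathsf A)$. We denote by $\rho(\mathsf a)$ its maximal intensity, that is, the least $\rho$ with $M\le\rho\mu$. Since $\mathsf K\preceq\mathsf A$, we have $\rho(\mathsf a)\le\sup_x\mathsf a(x,x)$.

**Previous work on likelihood inference.** Lavancier et al. [2015] and Poinas and Lavancier [2023] approximate the likelihood of stationary models, and Bardenet and Titsias [2015] give variational bounds on the Fredholm determinant. Baraud [2013, 2026] proves Hellinger risk bounds for estimators built from normalized densities. Given samples $\mathcal C_1,\dots,\mathcal C_s$ and a set $\mathcal I$ of $n$ i.i.d. points, Fanuel and Bardenet [2021] minimize

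$$
-\frac1s\sum_{\ell=1}^s\log\det\mathsf a_A[\mathcal C_\ell]+\log\det\big(\mathbf I+\mathsf a_A[\mathcal I]/n\big)+\lambda\operatorname{Tr}A.\tag{2}
$$

Their analysis takes $\lambda$ at least of order $n^{-1/2}$. At fixed $n$, the penalty cannot be dropped: if $f\in\mathcal H$ vanishes on $\mathcal I$ but not on the data, adding $t f\otimes f$ to $A$ sends the unpenalized objective to $-\infty$ as $t\to\infty$.

Contrasting data with auxiliary points is a classical idea [Diggle and Rowlingson, 1994; Gutmann and Hyvärinen, 2012]. For Gibbs processes, Baddeley et al. [2014] use it to build a logistic composite likelihood. The superposition of a DPP and independent points also underlies intermediate sampling [Dereziński, 2019; Dereziński et al., 2022], and Proposition 1 below is a version of the identity used there. Our contribution is the universal bound on the information lost.

**Previous work on functional inequalities.** For Poisson processes, the Poincaré inequality holds with constant $1$ [Last and Penrose, 2017]. There are extensions to processes with a suitably dominated conditional intensity [Flint et al., 2019]. For general DPPs, Pemantle and Peres [2014] prove concentration when $D_yF$ is uniformly bounded.

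The spectral gap of the basis-exchange walk [Anari et al., 2019] bounds variances by the effect of *removing* a point. For an L-ensemble, this yields our Poincaré inequality with $\mathsf a(y,y)$ in place of $2\mathsf k(y,y)$. The ratio of these two weights is unbounded under strong repulsion, and projection DPPs have no likelihood kernel at all.

The closest result to Theorem 3 is that of Anari et al. [2022]. For strongly Rayleigh laws on $N$ items, they analyze the chain that adds points according to the marginals and then resamples. Their class of laws is larger and they control entropy. However, their bounds lose powers of $\log N$, so they do not pass to the continuum.

Two further ideas guided us. Poincaré inequalities give contraction under Gaussian noise [Chen et al., 2022], and they govern the efficiency of score matching [Koehler et al., 2023].

## 3 An exact conditional likelihood

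We first identify the likelihood, and then state the inequalities that control its information.

**Conditioning on the superposition.** Fix a real number $n>0$.

**Proposition 1 (Exact reduction to a finite DPP).** *Let $\mathcal C$ have density $q$, let $\mathcal I$ be an independent Poisson process with intensity $n\mu$, and put $\mathcal Z=\mathcal C+\mathcal I$. The law of $\mathcal C$ given $\mathcal Z$ is $q(\mathcal C\mid\mathcal Z)\propto q(\mathcal C)n^{-|\mathcal C|}$ on the subsets of $\mathcal Z$. For $\mathcal C\sim P_{\mathsf a}$, it is*

$$
p_{\mathsf a}(\mathcal C\mid\mathcal Z)=\frac{\det(\mathsf a[\mathcal C]/n)}{\det(\mathbf I+\mathsf a[\mathcal Z]/n)}.\tag{3}
$$

We therefore draw an independent Poisson process $\mathcal I_\ell$ for each sample, set $\mathcal Z_\ell=\mathcal C_\ell+\mathcal I_\ell$, and solve

$$
\min_{A\in\mathcal S_+(\mathcal H)}\ g_n(\mathsf a_A)+\lambda\operatorname{Tr}A,\qquad g_n(\mathsf a)=-\frac1s\sum_{\ell=1}^s\log p_{\mathsf a}(\mathcal C_\ell\mid\mathcal Z_\ell).\tag{4}
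$$

Compared with (2), each sample has its own normalizing determinant, and this determinant includes the observed points.

Exactness alone does not make (4) useful. A strongly repulsive pattern might be recognizable inside $\mathcal Z_\ell$, and little would then be left to learn from (3). The next two theorems rule this out.

**A variance inequality for all DPPs.** Define

$$
\Gamma_1(F)=\int\big(\mathbb E D_yF(\mathcal C)\big)^2\,\mathrm dM(y),\qquad\Gamma_2(F)=\int\operatorname{Var}\big(D_yF(\mathcal C)\big)\,\mathrm dM(y).
$$

**Theorem 2 (Sharp Poincaré inequality).** *Let $\mathcal C$ be any DPP as in Section 2. Let $F$ be measurable, with $\mathbb EF(\mathcal C)^2$ and $\mathbb E\int(D_yF(\mathcal C))^2\mathrm dM(y)$ finite. Then*

$$
\sqrt{\operatorname{Var}F(\mathcal C)}\le\sqrt{\Gamma_1(F)}+\sqrt{\Gamma_2(F)}.\tag{5}
$$

*In particular,*

$$
\operatorname{Var}F(\mathcal C)\le2\,\mathbb E\int\big(D_yF(\mathcal C)\big)^2\,\mathrm dM(y),\tag{6}
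$$

*and the constant $2$ cannot be lowered.*

The proof is in Section B.2. The theorem requires no decay or smoothness of the kernel, and no gap between its spectrum and $1$. By restriction to a compact window, it applies to local functionals of the sine, Airy and Ginibre processes. For a linear statistic, $\Gamma_2=0$, and (5) reduces to the familiar fact that a DPP has smaller variance than the Poisson process with the same intensity.

**What the superposition hides.** For $r>0$, set

$$
\eta(r)=\frac{r(r+4)}{r^2+5r+8}.
$$

This function increases to $\eta(\infty)=1$, and $\eta(r)\ge r/(r+2)$.

**Theorem 3 (Universal retention of variance).** *Let $\mathcal C$ be any DPP as in Section 2. Let $\mathcal I$ be an independent Poisson process with finite intensity measure $\nu\ge rM$, and put $\mathcal Z=\mathcal C+\mathcal I$. For every square integrable $f(\mathcal C)$,*

$$
\mathbb E\operatorname{Var}\big(f(\mathcal C)\mid\mathcal Z\big)\ge\eta(r)\operatorname{Var}f(\mathcal C).\tag{7}
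$$

*The constant cannot be replaced by any number larger than $\bar\eta(r)=1-(1-e^{-r})/r$.*

The proof is in Section B.3, and the sharpness claims of both theorems are proved in Section 6.

## 4 Implementation

Problem (4) can be handled with the tools developed for (2). Compressing $A$ to the span of the features $\phi(z)$, $z\in\bigcup_\ell\mathcal Z_\ell$, leaves $g_n$ unchanged and does not increase the trace. This is the representer argument of Marteau-Ferey et al. [2020]. Since $g_n$ is nonnegative and lower semi-continuous, a minimizer exists for every $\lambda>0$. The unknown is a matrix of order $\sum_\ell|\mathcal Z_\ell|$. For constant intensity $\rho$ and $n=r\rho$, the expected order is $1+r$ times the expected number of data points.

Suppose that the Gram matrix of the pooled features is invertible, and factor it as $\mathbf R^\top\mathbf R$. The values of $\mathsf a_A$ on the pooled points form a matrix $\mathbf X=\mathbf R^\top\mathbf B\mathbf R$, with $\mathbf B\succeq0$ and $\operatorname{Tr}\mathbf B=\operatorname{Tr}A$. Let $\mathbf U_{\mathcal D}$ consist of the columns of the identity indexed by $\mathcal D$. Started from $\mathbf B\succ0$, the regularized Picard iteration of Fanuel and Bardenet [2021] becomes

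$$
\mathbf B\leftarrow\frac1{2\lambda}\Big(\big(\mathbf I+4\lambda(\mathbf B+\mathbf B\mathbf R\boldsymbol\Delta\mathbf R^\top\mathbf B)\big)^{1/2}-\mathbf I\Big),
$$

where

$$
\boldsymbol\Delta=\frac1s\sum_\ell\Big(\mathbf U_{\mathcal C_\ell}\mathbf X_{\mathcal C_\ell\mathcal C_\ell}^{-1}\mathbf U_{\mathcal C_\ell}^\top-\mathbf U_{\mathcal Z_\ell}(\mathbf X_{\mathcal Z_\ell\mathcal Z_\ell}+n\mathbf I)^{-1}\mathbf U_{\mathcal Z_\ell}^\top\Big).
$$

Their proof of monotonicity splits the objective into a convex and a concave function of $\mathbf X^{-1}$. It applies here, because our concave part is an average of functions of their form. None of the results below depends on this choice of algorithm.

## 5 Theoretical guarantees

We now apply Theorem 3 with $\nu=n\mu$. The proofs are in Sections B.4 to B.6.

**Efficiency in parametric models.** Let $(\mathsf a_\theta)$ be likelihood kernels indexed by an open subset of $\mathbb R^p$, pointwise differentiable in $\theta$. Assume that $U=\nabla_\theta\log\det\mathsf a_\theta[\mathcal C]$ is square integrable under $P_{\mathsf a_\theta}$. In a regular model, the exact score is $U-\mathbb EU$, so the Fisher information is $\mathbf J(\theta)=\operatorname{Cov}U$. Let $\mathbf J_n(\theta)$ be the covariance of the conditional score $\nabla_\theta\log p_{\mathsf a_\theta}(\mathcal C\mid\mathcal Z)$.

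**Corollary 4 (Fisher information).** *For every $n>0$, the conditional score is centered and*

$$
\eta\big(n/\rho(\mathsf a_\theta)\big)\,\mathbf J(\theta)\preceq\mathbf J_n(\theta)\preceq\mathbf J(\theta).
$$

Since this is a matrix inequality, it also covers weakly identified directions of the parameter space. The constant involves only a ratio of intensities, so it does not deteriorate as the observation window grows.

**Global separation.** Nonparametric estimation requires a comparison between laws that may be far apart.

**Corollary 5 (Hellinger distance).** *Let $\mathsf a$ be a likelihood kernel, and let $Q$ be any law with a density $q$, determinantal or not. If $\mathcal Z=\mathcal C+\mathcal I$ with $\mathcal C\sim Q$, then*

$$
\eta\big(n/\rho(\mathsf a)\big)\,\bar h^2(Q,P_{\mathsf a})\le\mathbb E\,\bar h^2\big(q(\cdot\mid\mathcal Z),p_{\mathsf a}(\cdot\mid\mathcal Z)\big)\le\bar h^2(Q,P_{\mathsf a}).
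$$

**Risk of the nonparametric estimator.** Let $d_{\mathcal H}(\zeta)$ be the least integer $j\ge1$ such that all the $\phi(x)$ lie within $\zeta\kappa$ of a common subspace of dimension at most $j$. It is finite because $\phi(\mathcal X)$ is compact.

**Theorem 6 (Risk bound at fixed auxiliary intensity).** *Let the samples be i.i.d. from $P_{\mathsf a_\star}$, where $\mathsf a_\star=\mathsf a_{A_\star}$ and $A_\star\in\mathcal S_+(\mathcal H)$. Fix $n>0$ and $\zeta,\delta\in(0,1)$. Put $\tau=3+2\operatorname{Tr}A_\star$ and*

$$
\lambda_0=\frac4s\Big(d_{\mathcal H}(\zeta)^2\log\frac3\zeta+\log\frac1\delta\Big)+\frac{14\zeta\kappa^2}{sn}\sum_\ell|\mathcal Z_\ell|.
$$

*With probability at least $1-\delta$, the following holds for all $\lambda\ge\lambda_0$ and all $\hat A$ whose objective in (4) is at most that of $A_\star$. The kernel $\hat{\mathsf a}=\mathsf a_{\hat A}$ satisfies $\rho(\hat{\mathsf a})\le\kappa^2\tau$ and*

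$$
\bar h^2(P_{\mathsf a_\star},P_{\hat{\mathsf a}})\le\frac{\tau}{\eta(n/\rho(\hat{\mathsf a}))}\Big(\lambda+14\zeta\kappa^2\big(1+\rho(\mathsf a_\star)/n\big)\Big).
$$

The threshold $\lambda_0$ does not involve $A_\star$. Taking $\lambda=\lambda_0$ and letting $\zeta,\delta\to0$ slowly as $s\to\infty$ gives consistency, for every such $\mathcal H$ and every fixed $n>0$.

For the Gaussian RKHS on a compact subset of $\mathbb R^d$, used in the experiments of Fanuel and Bardenet [2021], we have $d_{\mathcal H}(1/s)=O((\log s)^d)$. At any fixed confidence level, the squared Hellinger error is then $O((\log s)^{2d+1}/s)$, again with $n$ fixed.

**Tuning and general models.** The robust tests of Baraud and Birgé [2018] can be run on (3). Given likelihood kernels $\mathsf a_1,\dots,\mathsf a_m$, define

$$
T_{jk}=\frac1s\sum_\ell\frac{\sqrt{p_{\mathsf a_k}}-\sqrt{p_{\mathsf a_j}}}{\sqrt{p_{\mathsf a_k}}+\sqrt{p_{\mathsf a_j}}}(\mathcal C_\ell\mid\mathcal Z_\ell),
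$$

with $0/0=0$, and let $\hat\jmath$ minimize $\max_kT_{jk}$.

**Theorem 7 (Selection without normalizing constants).** *Let the samples be i.i.d. from any law $Q$ with a density, and suppose that $\rho(\mathsf a_j)\le\rho$ for all $j$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\eta(n/\rho)\,\bar h^2(Q,P_{\mathsf a_{\hat\jmath}})\le80\min_j\bar h^2(Q,P_{\mathsf a_j})+288\,\frac{\log(m^2/\delta)}s.
$$

When the candidates are fitted on separate samples, this selects the penalty and the bandwidth. When they form a Hellinger $\epsilon$-net of a model with $\log m\le s\epsilon^2$, it gives squared error $O(\epsilon^2)$ on that model. The usual metric-entropy rates are therefore attained with $n=\rho$, using determinants of expected order at most $2\rho$.

**Simulation of the fitted process.** Consider the Markov chain that adds a Poisson process of intensity $n\mu$ to its state, and then draws a subset from (3).

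**Corollary 8 (Dimension-free spectral gap).** *This chain is reversible for $P_{\mathsf a}$, and its absolute spectral gap is at least $\eta(n/\rho(\mathsf a))$.*

## 6 Evaluation on a solvable example

Take $\mathsf k\equiv1$, so that $\mathcal C$ is a single point $x\sim\mu$ and $M=\mu$. Let $u$ be continuous, with $\int u\,\mathrm d\mu=0$ and $\int u^2\mathrm d\mu=1$.

For $t\in[0,1]$, set $F(\{x\})=u(x)$ and $F(\{x,y\})=t(u(x)+u(y))$. Then $\operatorname{Var}F=1$, $\Gamma_1=t^2$ and $\Gamma_2=(1-t)^2$. Thus (5) is an equality for every $t$, and (6) is an equality for $t=1/2$.

Next, let $\nu=r\mu$ and $f(\{x\})=u(x)$. Then $\mathbb E[f\mid\mathcal Z]$ is the average of $u$ over $1+|\mathcal I|$ i.i.d. points. Its variance is $\mathbb E(1+|\mathcal I|)^{-1}=(1-e^{-r})/r$, so the left side of (7) equals $\bar\eta(r)$.

The same obstruction applies to Fisher information. Take $\mathsf a_\theta(x,y)=t\sqrt{(1+\theta u(x))(1+\theta u(y))}$ and $n=r$. At $\theta=0$, we have $U=\sum_{x\in\mathcal C}u(x)$ and $\mathbb E[U\mid\mathcal Z]=\sum_{z\in\mathcal Z}u(z)/(|\mathcal Z|+r/t)$. As $t\to\infty$, the intensity tends to $1$ and $\mathbf J_n/\mathbf J\to\bar\eta(r)$.

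Both $\eta(r)$ and $\bar\eta(r)$ are equivalent to $r/2$ as $r\to0$. Both $1-\eta(r)$ and $1-\bar\eta(r)$ are equivalent to $1/r$ as $r\to\infty$. They are also close in between:

| $r$ | 1 | 2 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| Guarantee $\eta(r)$ | 0.357 | 0.545 | 0.727 | 0.886 | 0.945 |
| Upper limit $\bar\eta(r)$ | 0.368 | 0.568 | 0.755 | 0.900 | 0.950 |

## 7 Discussion

A finite DPP of size proportional to the observed pattern carries a fixed share of the information in a continuous DPP. In the worst case, retaining a fraction $1-\epsilon$ requires an intensity ratio of $(1+o(1))/\epsilon$, and this ratio always suffices.

Three limitations remain. First, problem (4) is nonconvex. Theorem 6 covers every point whose objective is as good as that of the truth, but we do not prove that the Picard iteration finds one. Second, our risk bounds concern the law of the process, since the kernel itself is not identifiable. Third, the method needs evaluations of the likelihood kernel, so a model specified by its correlation kernel must first be converted.

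We do not know whether (7) holds with $\bar\eta$ in place of $\eta$, or whether Theorem 2 extends to all strongly Rayleigh laws.

---

# Supplementary Material

**Roadmap.** Section A states two known results and a covering lemma. Section B contains the proofs, the central one being in Section B.2.

## A Useful technical results

### A.1 Two known results

**Proposition 9 (Poisson variance identity; Last and Penrose [2017, Chapter 20]).** *Let $\nu$ be a finite measure, and let $\mathcal I_t$ be Poisson with intensity $t\nu$. For bounded measurable $H$, put $H_t(\mathcal C)=\mathbb EH(\mathcal C+\mathcal I_{1-t})$. For every fixed configuration $\mathcal C$,*

$$
\operatorname{Var}H(\mathcal C+\mathcal I_1)=\int_0^1\!\!\int\mathbb E\big(D_yH_t(\mathcal C+\mathcal I_t)\big)^2\,\mathrm d\nu(y)\,\mathrm dt.
$$

When the points arrive over time at rate $\nu$, the right side is the expected quadratic variation of the martingale $H_t(\mathcal C+\mathcal I_t)$.

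**Proposition 10 (Baraud and Birgé [2018, Proposition 3]).** *Let $q,p,p'$ be probability mass functions on a finite set, and let $t=(\sqrt{p'}-\sqrt p)/(\sqrt{p'}+\sqrt p)$, with $0/0=0$. Then*

$$
\mathbb E_qt\le4h^2(q,p)-\tfrac38h^2(q,p'),\qquad\mathbb E_qt^2\le3\sqrt2\big(h^2(q,p)+h^2(q,p')\big).
$$

### A.2 A covering lemma

**Lemma 11.** *Let $\zeta\in(0,1)$ and $R>0$. There is a set $\mathcal B_R$ of at most $(3/\zeta)^{d_{\mathcal H}(\zeta)^2}$ likelihood kernels with the following property. For each $A\in\mathcal S_+(\mathcal H)$ with $\operatorname{Tr}A\le R$, some $\mathsf b\in\mathcal B_R$ satisfies*

$$
p_{\mathsf a_A}(\mathcal C\mid\mathcal Z)\le\exp\big(7\zeta\kappa^2R|\mathcal Z|/n\big)\,p_{\mathsf b}(\mathcal C\mid\mathcal Z)\quad\text{for all }\mathcal C\subseteq\mathcal Z.\tag{8}
$$

*Proof.* Let $\Pi$ project onto the subspace in the definition of $d_{\mathcal H}(\zeta)$, so that $\|\Pi^\perp\phi(x)\|\le\zeta\kappa$. By a volume argument, the positive semi-definite operators on this subspace with trace at most $R$ have a $\zeta R$-net of the stated size in Frobenius norm. Choose $B$ in this net within $\zeta R$ of $\Pi A\Pi$. Since $\|A\|_{op}\le R$, Young's inequality for the off-diagonal blocks gives

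$$
A\preceq\Pi A\Pi+\zeta R\,\Pi+(R/\zeta+R)\Pi^\perp\preceq B+2\zeta R\,\Pi+(2R/\zeta)\Pi^\perp=:A'.
$$

Put $\mathsf b(x,y)=\langle\phi(x),A'\phi(y)\rangle$. This is a likelihood kernel depending only on $B$, and $\mathsf b-\mathsf a_A$ is positive semi-definite. Moreover,

$$
\mathsf b(x,x)\le\langle\phi(x),\Pi A\Pi\phi(x)\rangle+5\zeta\kappa^2R\le\mathsf a_A(x,x)+7\zeta\kappa^2R.
$$

Now $\det\mathsf a_A[\mathcal C]\le\det\mathsf b[\mathcal C]$, while concavity of $\log\det$ gives

$$
\log\det(\mathbf I+\mathsf b[\mathcal Z]/n)-\log\det(\mathbf I+\mathsf a_A[\mathcal Z]/n)\le\operatorname{Tr}\big((\mathsf b-\mathsf a_A)[\mathcal Z]\big)/n.
$$

These inequalities prove (8). ∎

## B Deferred proofs

### B.1 Proof of Proposition 1

The process $\mathcal I$ has density $e^{-n}n^{|\mathcal I|}$. Expanding the definition of $\Lambda$ shows that, for nonnegative $G$,

$$
\iint G(\mathcal C,\mathcal C+\mathcal I)\,\mathrm d\Lambda(\mathcal C)\,\mathrm d\Lambda(\mathcal I)=\int\sum_{\mathcal C\subseteq\mathcal Z}G(\mathcal C,\mathcal Z)\,\mathrm d\Lambda(\mathcal Z).
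$$

Hence $(\mathcal C,\mathcal Z)$ has joint density $q(\mathcal C)e^{-n}n^{|\mathcal Z|-|\mathcal C|}$ with respect to the measure on the right. This gives the conditional law. Formula (3) follows from $\sum_{\mathcal C\subseteq\mathcal Z}\det(\mathsf a[\mathcal C]/n)=\det(\mathbf I+\mathsf a[\mathcal Z]/n)$. ∎

### B.2 The Poincaré inequality

Inequality (6) follows from (5) and $(\sqrt{\Gamma_1}+\sqrt{\Gamma_2})^2\le2(\Gamma_1+\Gamma_2)$. We first prove (5) on the ground set $\{1,\dots,N\}$, when the kernel is an orthogonal projection $\mathbf K$ of rank $k$ on $\mathbb C^N$. The representation in Step 1 and the dilation in Step 4 are as in Lyons [2003]. The discretization in Step 5 is the transference principle of Goldman [2010] and Lyons [2014].

**Step 1: exterior algebra.** Let $(e_y)$ be the standard basis of $\mathbb C^N$. The wedge products $e_{\mathcal S}$, for $\mathcal S\subseteq\{1,\dots,N\}$, form an orthonormal basis of the exterior algebra. Write $c^*(v)\xi=v\wedge\xi$, and let $c(v)$ be the adjoint. We use the standard relations

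$$
c(w)c^*(v)+c^*(v)c(w)=\langle w,v\rangle\mathbb I,\qquad c(v)^2=0,\qquad\|c(v)\|_{op}=\|c^*(v)\|_{op}=\|v\|.\tag{9}
$$

Choose an orthonormal basis $u_1,\dots,u_N$ whose first $k$ vectors span the range of $\mathbf K$, and put $\Omega=u_1\wedge\dots\wedge u_k$. Then $\mathbb P(\mathcal C=\mathcal S)=|\langle e_{\mathcal S},\Omega\rangle|^2$. A functional $G$ acts diagonally, by $Ge_{\mathcal S}=G(\mathcal S)e_{\mathcal S}$. The component of $G\Omega$ along $\Omega$ is $(\mathbb EG(\mathcal C))\Omega$, and its orthogonal component has squared norm $\operatorname{Var}G(\mathcal C)$.

Let $\mathcal E_m$ be spanned by the wedge products of $k$ of the vectors $u_j$, exactly $m$ of which have index above $k$. The $k$-th exterior power is the orthogonal sum of the $\mathcal E_m$, and $\mathcal E_0=\mathbb C\Omega$. Let $\mathcal N$ act on $\mathcal E_m$ as multiplication by $m$. In fermionic language, it counts particle-hole pairs.

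Put $v_y=\mathbf Ke_y$ and $w_y=e_y-v_y$. Then $v_y\perp w_y$ and $\|v_y\|^2=\mathbf K_{yy}=M(\{y\})$. For a sesquilinear map $b$, the sum $\sum_yb(e_y,e_y)$ does not depend on the orthonormal basis. Passing to the basis $(u_j)$ therefore gives, on the $k$-th exterior power,

$$
\sum_yc(v_y)c^*(v_y)=\sum_{j\le k}c(u_j)c^*(u_j)=\mathcal N,\qquad\sum_yc^*(w_y)c(w_y)=\sum_{j>k}c^*(u_j)c(u_j)=\mathcal N.\tag{10}
$$

Indeed, the first operator counts the missing indices up to $k$, and the second counts the indices present above $k$.

**Step 2: a variance identity.** Assume without loss of generality that $\mathbb EF(\mathcal C)=0$. Write $F\Omega=\sum_{m\ge1}\psi_m$ with $\psi_m\in\mathcal E_m$, and set

$$
V=\operatorname{Var}F(\mathcal C)=\sum_{m\ge1}\|\psi_m\|^2,\qquad\chi=\sum_{m\ge1}\psi_m/m.
$$

Since $v_y$ lies in the range of $\mathbf K$, we have $c^*(v_y)\Omega=0$. With $[\cdot,\cdot]$ denoting the commutator, (10) gives

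$$
V=\langle\chi,\mathcal NF\Omega\rangle=\sum_y\big\langle c^*(v_y)\chi,\,[c^*(v_y),F]\Omega\big\rangle.
$$

The second $v_y$ can be replaced by $e_y$. To see this, consider the sesquilinear form $b(v,w)=\langle c^*(v)\chi,[c^*(w),F]\Omega\rangle$. The replacement changes the sum by

$$
\sum_yb\big(\mathbf Ke_y,(\mathbf I-\mathbf K)e_y\big)=\sum_jb\big(\mathbf Ku_j,(\mathbf I-\mathbf K)u_j\big)=0.
$$

Next, $[c^*(e_y),F]=-c^*(e_y)D_yF$. This is checked on each $e_{\mathcal S}$, and both sides vanish there when $y\in\mathcal S$. We obtain

$$
V=-\sum_y\langle\xi_y,(D_yF)\Omega\rangle,\qquad\xi_y=c(e_y)c^*(v_y)\chi.\tag{11}
$$

**Step 3: bounding $\xi_y$.** We have $c(e_y)=c(v_y)+c(w_y)$, and $c(w_y)$ anticommutes with $c^*(v_y)$ by (9). Hence $\xi_y=\xi_y'+\xi_y''$, where

$$
\xi_y'=-c^*(v_y)c(w_y)\psi_1,\qquad\xi_y''=c(v_y)c^*(v_y)\chi-c^*(v_y)c(w_y)(\chi-\psi_1).
$$

The operator $c(v_y)c^*(v_y)$ preserves each $\mathcal E_m$, and $c^*(v_y)c(w_y)$ maps $\mathcal E_m$ into $\mathcal E_{m-1}$. Thus $\xi_y'$ is a multiple of $\Omega$, and $\xi_y''$ is orthogonal to $\Omega$.

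The ranges of $c(v_y)$ and $c^*(v_y)$ are orthogonal, because $c(v_y)^2=0$. The two terms of $\xi_y''$ are therefore orthogonal. By (9), we get $\|\xi_y'\|^2\le\mathbf K_{yy}\alpha_y$ and $\|\xi_y''\|^2\le\mathbf K_{yy}\beta_y$, where

$$
\alpha_y=\|c(w_y)\psi_1\|^2,\qquad\beta_y=\|c^*(v_y)\chi\|^2+\|c(w_y)(\chi-\psi_1)\|^2.
$$

Summing with (10) gives

$$
\sum_y\alpha_y=\|\psi_1\|^2\le V,\qquad\sum_y\beta_y=\|\psi_1\|^2+\sum_{m\ge2}\frac2m\|\psi_m\|^2\le V.
$$

Now (11) and the Cauchy–Schwarz inequality yield

$$
V\le\sum_y\sqrt{\mathbf K_{yy}}\Big(\sqrt{\alpha_y}\,|\mathbb ED_yF(\mathcal C)|+\sqrt{\beta_y}\sqrt{\operatorname{Var}D_yF(\mathcal C)}\Big)\le\sqrt V\big(\sqrt{\Gamma_1(F)}+\sqrt{\Gamma_2(F)}\big).
$$

This proves (5) for finite projection DPPs.

**Step 4: general finite kernels.** If $0\preceq\mathbf K\preceq\mathbf I$, then

$$
\begin{pmatrix}\mathbf K&(\mathbf K-\mathbf K^2)^{1/2}\\(\mathbf K-\mathbf K^2)^{1/2}&\mathbf I-\mathbf K\end{pmatrix}
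$$

is an orthogonal projection on two copies of the ground set. Its DPP, restricted to the first copy, has kernel $\mathbf K$. Extend $F$ by ignoring the second copy. Then $D_yF=0$ for $y$ in that copy, and (5) follows from the projection case.

**Step 5: general ground spaces.** Let $\mathcal D_1,\dots,\mathcal D_m$ be a Borel partition of $\mathcal X$. Suppose first that $F$ is a bounded function of the counts $\mathcal C(\mathcal D_i)$. Choose an orthonormal basis $(\varphi_j)$ of $L^2(\mu)$ such that each $\varphi_j$ is supported in a single cell $\mathcal D_{i(j)}$. Let $\Pi_N$ project onto its first $N$ elements.

Consider the finite DPP with kernel $[\langle\varphi_j,\mathsf K\varphi_l\rangle]_{j,l\le N}$, and count its elements $j$ according to the value of $i(j)$. These counts have generating function (1), with $\Pi_N\mathsf K\Pi_N$ in place of $\mathsf K$. Since $\Pi_N\mathsf K\Pi_N\to\mathsf K$ in trace norm, they converge in law to $(\mathcal C(\mathcal D_i))_i$. Also,

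$$
\sum_{j\le N:\ i(j)=i}\langle\varphi_j,\mathsf K\varphi_j\rangle\longrightarrow M(\mathcal D_i).
$$

Applying Step 4 to the same function of the counts and passing to the limit proves (5) for $F$.

Finally, consider the finite measure

$$
\pi=\mathbb P(\mathcal C\in\cdot)+\int\mathbb P(\mathcal C+y\in\cdot)\,\mathrm dM(y).
$$

The hypotheses of the theorem say that $F\in L^2(\pi)$. The three square roots in (5) are continuous seminorms on $L^2(\pi)$. Bounded functions of finitely many counts are dense in this space, because the counts generate the $\sigma$-field. Hence (5) holds in general. ∎

### B.3 Proof of Theorem 3

Let $H$ be bounded, and use the notation of Proposition 9. Put $G=H_0$ and $\mathcal Z_t=\mathcal C+\mathcal I_t$, so that $G(\mathcal C)=\mathbb E[H(\mathcal Z)\mid\mathcal C]$. The law of total variance gives

$$
\operatorname{Var}H(\mathcal Z)=\operatorname{Var}G(\mathcal C)+\int_0^1\!\!\int\mathbb E\big(D_yH_t(\mathcal Z_t)\big)^2\,\mathrm d\nu(y)\,\mathrm dt.\tag{12}
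$$

Observe that $\mathbb E[D_yH_t(\mathcal Z_t)\mid\mathcal C]=D_yG(\mathcal C)$. Jensen's inequality, the assumption $\nu\ge rM$ and (6) give a first bound,

$$
\operatorname{Var}H(\mathcal Z)\ge(1+r/2)\operatorname{Var}G(\mathcal C).\tag{13}
$$

This holds for every bounded functional and every admissible pair $(\nu,r)$. We may therefore apply it to $D_yH_t$, with the pair $(t\nu,tr)$. It gives

$$
\mathbb E\big(D_yH_t(\mathcal Z_t)\big)^2\ge\big(\mathbb ED_yG(\mathcal C)\big)^2+(1+tr/2)\operatorname{Var}D_yG(\mathcal C).
$$

Substituting in (12), we find

$$
\operatorname{Var}H(\mathcal Z)\ge\operatorname{Var}G(\mathcal C)+r\big(\Gamma_1(G)+(1+r/4)\Gamma_2(G)\big).
$$

On the other hand, (5) and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}G(\mathcal C)\le\Big(1+\frac1{1+r/4}\Big)\big(\Gamma_1(G)+(1+r/4)\Gamma_2(G)\big).
$$

Together, these show that $\operatorname{Var}H(\mathcal Z)\ge\big(1+\frac{r(r+4)}{r+8}\big)\operatorname{Var}G(\mathcal C)$. Equivalently,

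$$
\operatorname{Var}\mathbb E[H(\mathcal Z)\mid\mathcal C]\le(1-\eta(r))\operatorname{Var}H(\mathcal Z).\tag{14}
$$

By density, (14) holds for every square integrable $H(\mathcal Z)$.

Now center $f$ and take $H(\mathcal Z)=\mathbb E[f(\mathcal C)\mid\mathcal Z]$. Then

$$
\mathbb EH^2=\mathbb E\big[f\,\mathbb E[H\mid\mathcal C]\big]\le\sqrt{(1-\eta(r))\,\mathbb Ef^2\,\mathbb EH^2}.
$$

Hence $\mathbb E\operatorname{Var}(f\mid\mathcal Z)=\mathbb Ef^2-\mathbb EH^2\ge\eta(r)\mathbb Ef^2$. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 4.* Expand the denominator of (3) as a sum of principal minors, and differentiate. A minor that vanishes at $\theta$ has zero gradient there, since it is nonnegative on an open set. The conditional score is thus $U-\mathbb E[U\mid\mathcal Z]$, and $\mathbf J_n=\mathbb E\operatorname{Cov}(U\mid\mathcal Z)$. The upper bound is the law of total variance. The lower bound is Theorem 3, applied to each linear combination of the coordinates of $U$. ∎

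*Proof of Corollary 5.* Let $p$ be the density of $P=P_{\mathsf a}$. Put $f=\sqrt{q/p}\,1_{\{p>0\}}$ and $w=\mathbb E_Pf^2\le1$. Since $\mathbb E_Pf$ is the affinity of $P$ and $Q$,

$$
\bar h^2(Q,P)=1-w+\operatorname{Var}_Pf.
$$

Let $\tilde p$ and $\tilde q$ be the densities of $\mathcal Z$ under the two laws. Note that $\tilde p>0$, because $p(\emptyset)>0$. Let $\alpha_{\mathcal Z}$ be the affinity of the two conditional laws. The joint density in Section B.1 shows that $\mathbb E_P[f\mid\mathcal Z]=\sqrt{\tilde q/\tilde p}\;\alpha_{\mathcal Z}$. Therefore

$$
\mathbb E_Q(1-\alpha_{\mathcal Z}^2)=1-\mathbb E_P\big(\mathbb E_P[f\mid\mathcal Z]\big)^2=1-w+\mathbb E_P\operatorname{Var}_P(f\mid\mathcal Z).
$$

Compare the two displays, using Theorem 3 for the lower bound and the law of total variance for the upper bound. ∎

*Proof of Corollary 8.* By Proposition 1, the transition operator is $f\mapsto\mathbb E[\mathbb E[f\mid\mathcal Z]\mid\mathcal C]$. It is self-adjoint and positive semi-definite on $L^2(P_{\mathsf a})$. Its Dirichlet form is the left side of (7). ∎

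### B.5 Risk of the nonparametric estimator

*Proof of Theorem 6.* Let $\mathcal Z$ be an independent copy of $\mathcal Z_1$. Define a pseudometric $h_n$ by

$$
h_n^2(\mathsf a,\mathsf b)=\mathbb E_{\mathcal Z}\,h^2\big(p_{\mathsf a}(\cdot\mid\mathcal Z),p_{\mathsf b}(\cdot\mid\mathcal Z)\big).
$$

Write $\lambda_0=4\beta+2\gamma$, where

$$
\beta=\frac{d_{\mathcal H}(\zeta)^2\log(3/\zeta)+\log(1/\delta)}s\ge\frac1s,\qquad\gamma=\frac{7\zeta\kappa^2}{sn}\sum_\ell|\mathcal Z_\ell|.
$$

For a fixed kernel $\mathsf b$, Proposition 1 and independence give

$$
\mathbb E\exp\Big(\frac s2\big(g_n(\mathsf a_\star)-g_n(\mathsf b)\big)\Big)=\big(1-h_n^2(\mathsf a_\star,\mathsf b)\big)^s\le e^{-sh_n^2(\mathsf a_\star,\mathsf b)}.
$$

Apply Markov's inequality and a union bound over the sets $\mathcal B_j$ of Lemma 11, using $\sum_{j\ge1}e^{-j}<1$. With probability at least $1-\delta$, for all integers $j\ge1$ and all $\mathsf b\in\mathcal B_j$,

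$$
g_n(\mathsf a_\star)-g_n(\mathsf b)+2h_n^2(\mathsf a_\star,\mathsf b)\le2\beta+2j/s.\tag{15}
$$

We work on this event. Take $j=\lfloor\operatorname{Tr}\hat A\rfloor+1$, and let $\mathsf b\in\mathcal B_j$ be associated with $\hat A$ by Lemma 11. By (8) and the assumption on $\hat A$,

$$
g_n(\mathsf a_\star)-g_n(\mathsf b)\ge g_n(\mathsf a_\star)-g_n(\hat{\mathsf a})-\gamma j\ge\lambda(j-1-\operatorname{Tr}A_\star)-\gamma j.
$$

Since $\gamma+2/s\le\lambda/2$ and $2\beta\le\lambda/2$, inequality (15) yields

$$
2h_n^2(\mathsf a_\star,\mathsf b)+\lambda j/2\le\lambda\tau/2.
$$

Thus $j\le\tau$, which gives $\rho(\hat{\mathsf a})\le\kappa^2\operatorname{Tr}\hat A\le\kappa^2\tau$. Also, $h_n^2(\mathsf a_\star,\mathsf b)\le\lambda\tau/4$.

By (8), the affinity of $p_{\hat{\mathsf a}}(\cdot\mid\mathcal Z)$ and $p_{\mathsf b}(\cdot\mid\mathcal Z)$ is at least $\exp(-7\zeta\kappa^2\tau|\mathcal Z|/(2n))$. As $\mathbb E|\mathcal Z|\le n+\rho(\mathsf a_\star)$, it follows that

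$$
h_n^2(\mathsf b,\hat{\mathsf a})\le\tfrac72\zeta\kappa^2\tau\big(1+\rho(\mathsf a_\star)/n\big).
$$

Finally, Corollary 5 and the triangle inequality give

$$
\eta\big(n/\rho(\hat{\mathsf a})\big)\,\bar h^2(P_{\mathsf a_\star},P_{\hat{\mathsf a}})\le2h_n^2(\mathsf a_\star,\hat{\mathsf a})\le4h_n^2(\mathsf a_\star,\mathsf b)+4h_n^2(\mathsf b,\hat{\mathsf a}).
$$

Substituting the two bounds proves the theorem. ∎

**The Gaussian RKHS.** The kernel $e^{-\|x-y\|^2/(2\sigma^2)}$ has the features $e^{-\|x\|^2/(2\sigma^2)}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$, indexed by $\alpha\in\mathbb N^d$. At most $m^d$ of them have degree below $m$. With $t=\|x\|^2/\sigma^2$, the squared norm of the others is $\sum_{j\ge m}e^{-t}t^j/j!\le t^m/m!$. Since $t$ is bounded on $\mathcal X$, this is at most $s^{-2}$ for some $m=O(\log s)$. Hence $d_{\mathcal H}(1/s)=O((\log s)^d)$.

### B.6 Proof of Theorem 7

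Put $\epsilon_j=\mathbb E\,h^2(q(\cdot\mid\mathcal Z),p_{\mathsf a_j}(\cdot\mid\mathcal Z))$ and $\beta=\log(m^2/\delta)/s$. The summands of $T_{jk}$ are i.i.d. and lie in $[-1,1]$. By Proposition 10, applied conditionally on $\mathcal Z$, their mean is at most $4\epsilon_j-\frac38\epsilon_k$, and their second moment is at most $3\sqrt2(\epsilon_j+\epsilon_k)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, for all $j,k$,

$$
T_{jk}\le4\epsilon_j-\tfrac38\epsilon_k+\sqrt{6\sqrt2(\epsilon_j+\epsilon_k)\beta}+\beta\le5\epsilon_j-\tfrac14\epsilon_k+18\beta.
$$

On this event, antisymmetry of $T$ and the definition of $\hat\jmath$ give, for every $j$,

$$
\tfrac14\epsilon_{\hat\jmath}-5\epsilon_j-18\beta\le T_{\hat\jmath j}\le\max_kT_{\hat\jmath k}\le\max_kT_{jk}\le5\epsilon_j+18\beta.
$$

Thus $\epsilon_{\hat\jmath}\le40\epsilon_j+144\beta$. By Corollary 5, $\epsilon_j\le\bar h^2(Q,P_{\mathsf a_j})$ and $\eta(n/\rho)\bar h^2(Q,P_{\mathsf a_{\hat\jmath}})\le2\epsilon_{\hat\jmath}$. The result follows. ∎
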